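# The Best Policy in Hindsight for Linear Quadratic Control: A Cubic Law at the Onset of Chaos

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret in stochastic linear quadratic (LQ) control is sometimes defined against the best policy in hindsight, but bounded against a policy fixed in advance. We ask how much a stationary, possibly nonlinear, state-feedback policy gains by being chosen after the noise is known. Consider all policies whose closed-loop map is $L$-Lipschitz, with $1\le L\le2$. In every state dimension $n$, we show that their advantage over the optimal controller in $T$ steps is at most $O((L-1)^3T)+\widetilde O(T^{1-6/(7n+2)})$. For fully actuated systems we prove a matching lower bound of order $(L-1)^3T$, so sublinear regret is possible if and only if $L\le1$. The lower bound uses only a one-parameter family of uniformly mixing policies. The upper bound shows that noise synchronizes the trajectories of every policy that is competitive in hindsight. For scalar systems, our bounds determine the minimax regret throughout the transition, up to logarithmic factors.

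## 1 Introduction

A regret bound compares a learning algorithm with a benchmark. In stochastic control there are two natural benchmarks: the policy with the lowest expected cost, and the policy with the lowest cost on the noise that actually occurred. The second requires control of the random fluctuations of all policies at once.

Abbasi-Yadkori, Lazić and Szepesvári (2019) use the second benchmark to define the regret of their model-free algorithm MFLQ. Their definition minimizes realized cost over stationary policies, without requiring linearity. Their analysis treats a fixed linear comparator and bounds the fluctuation of its cost, called $\gamma_T$, through mixing. This raises a question: for which policy classes can the comparator really be chosen in hindsight, and at what price?

In this work, we show that mixing does not decide the question. Policies can be uniformly close to the optimal controller, mix at a uniform rate, and still make the regret of every algorithm linear. It suffices that they stretch small distances by a factor $L>1$, because the digits of a single parameter can then store information about future noise.

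Our main contribution is the sharp order of this effect. For fully actuated systems of any dimension, the asymptotic regret per step is zero for $L\le1$ and of order $(L-1)^3$ for $1<L\le2$. The upper bound needs no assumption on actuation.

The main challenge is the exponent. Counting distinguishable trajectories gives only $O(L-1)$ per step. We improve on this by showing that a competitive policy must fold the state space at a fine scale if it is to preserve distances. Noise drives nearby trajectories across these folds, which keeps them close together. A second challenge is that the policy is selected after the noise and can try to avoid the folds. We handle this with a coding argument that covers all policies simultaneously.

### 1.1 Related work

Against the optimal controller, the $T^{2/3+\xi}$ rate of MFLQ has been improved to $\widetilde O(\sqrt T)$ by model-based methods (Cohen et al., 2019; Jedra and Proutiere, 2022) and by a model-free method (Cassel and Koren, 2021). The $\sqrt T$ rate is optimal (Simchowitz and Foster, 2020).

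The closest work is that of Goel and Hassibi (2020). For i.i.d. noise, they show that the best linear gain in hindsight has a vanishing advantage per step, while the best action sequence has a constant advantage. We locate the transition between these behaviors and determine its order.

With adversarial costs, Bhatia and Sridharan (2020) bound policy regret by a complexity term and a stability term. Lin et al. (2023) treat parameterized policies under a contraction assumption. Xu (2026) characterizes minimax regret through a switching-cost problem and derives rates for finite classes and linear response classes. These works do not give rates for Lipschitz classes at or beyond the boundary of contraction.

Overfitting to a fixed noise sample appears in Ng and Jordan (2000), and Parmas et al. (2018) describe the effect of chaos on policy search. Storing a message in a chaotic orbit goes back at least to Hayes et al. (1993).

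Our proofs borrow several ideas. Chaining against a quadratic penalty follows Rakhlin and Sridharan (2014). Our codes resemble the state estimators of Liberzon and Mitra (2018). The folded maps are simple cases of the origami maps of Dacorogna et al. (2008). The synchronization lemma combines an invariance argument in the spirit of Furstenberg (1963) with the weak continuity of determinants (Ball, 1977).

## 2 Preliminaries

A policy is a continuous map $\pi:\mathbb R^n\to\mathbb R^d$. Let $J_T^\pi$ be its total cost in $T$ steps, and let $J_T$ be the total cost of the learner. All trajectories are driven by the same noise. We write $\mathcal F_t$ for the history up to time $t$, and call a process $z$ *predictable* if $z_t$ is $\mathcal F_{t-1}$-measurable.

The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the system, and not on $L$ or $T$. The notation $\widetilde O$ also hides powers of $\log T$. We put $Q_a=[-a,a]^n$.

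### 2.1 Linear quadratic control

The dynamics and cost are
$$x_{t+1}=Ax_t+Ba_t+w_{t+1},\qquad x_1=0,\qquad \operatorname{cost}(x,a)=x^\top Mx+a^\top Na .$$
The pair $(A,B)$ is controllable, the $w_t$ are i.i.d. $\mathcal N(0,W)$, and $M,N,W\succ0$. The system is *fully actuated* if $\operatorname{rank}B=n$.

Let $\pi_*(x)=-K_*x$ be the optimal average-cost policy. Denote its value matrix by $H$, its trajectory by $(x_t^*,a_t^*)$, and its total cost by $J_T^*$. Let $\Gamma=A-BK_*$. We work in any state coordinates in which
$$\rho:=\|\Gamma\|<1 .$$
Coordinates with $H=I$ have this property, since $H\succeq M+\Gamma^\top H\Gamma$.

The closed-loop map of $\pi$ is $F_\pi(x)=Ax+B\pi(x)$. Let $\Pi_L$ be the class of policies for which $F_\pi$ is $L$-Lipschitz in the Euclidean norm, and write $\eta=L-1$. The regret and the *hindsight advantage* are
$$\operatorname{Regret}_T(L)=J_T-\inf_{\pi\in\Pi_L}J_T^\pi,\qquad \Delta_T(L)=\mathbf E\Big[J_T^*-\inf_{\pi\in\Pi_L}J_T^\pi\Big].$$
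The advantage is nondecreasing in $L$, and nonnegative for $L\ge\rho$.

## 3 Regret against the best policy in hindsight

The following two theorems describe the transition at $L=1$.

**Theorem 3.1.** For every system, every $1\le L\le2$ and every $T\ge3$,
$$\Delta_T(L)\le C(L-1)^3T+\widetilde O\big(T^{1-6/(7n+2)}\big).$$

**Theorem 3.2.** If the system is fully actuated, then for $1<L\le2$,
$$\Delta_T(L)\ge c(L-1)^3T-C .$$
This bound is attained by a one-parameter family of policies that does not depend on $T$ and satisfies $\sup_x|\pi(x)-\pi_*(x)|\le C(L-1)^{3/2}$. Without full actuation, $\Delta_T(5)\ge cT-C$.

The policies in this family satisfy common drift and minorization conditions, so they are geometrically ergodic with common constants.

For comparison, contracting policies give the exponents familiar from online Lipschitz regression (Rakhlin and Sridharan, 2014).

**Proposition 3.3.** Fix $\rho<L<1$ and let $\alpha=\max\{1/3,1-1/n\}$. With constants depending also on $L$,
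$$cT^\alpha-C\le\Delta_T(L)\le\widetilde O(T^\alpha).$$

The proof is in Appendix C. For $n=1$, the three statements give, uniformly over $1\le L\le2$,
$$c\big((L-1)^3T+T^{1/3}\big)-C\le\Delta_T(L)\le C(L-1)^3T+\widetilde O(T^{1/3}).$$
The transition therefore occurs at $L-1\approx T^{-2/9}$, up to logarithmic factors.

All proofs start from one decomposition. For any action sequence, put $y_t=x_t-x_t^*$ and $v_t=a_t+K_*x_t$, so that $y_1=0$ and $y_{t+1}=\Gamma y_t+Bv_t$. Write
$$\|y\|^2=\sum_{t\le T+1}|y_t|^2,\qquad\langle w,y\rangle=\sum_{t=2}^Tw_t^\top Hy_t .$$
With $|x|_H^2=x^\top Hx$, the Bellman equation reads
$$\operatorname{cost}(x,a)+|Ax+Ba|_H^2=|x|_H^2+|a+K_*x|^2_{N+B^\top HB}.$$
Summing it along $x$, along $x^*$, and along the noiseless trajectory $y$ gives
$$J_T-J_T^*=\sum_{t\le T}\operatorname{cost}(y_t,a_t-a_t^*)+2\langle w,y\rangle-2(\Gamma x_T^*)^\top Hy_{T+1}.\tag{1}$$

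The sum on the right lies between $c\|y\|^2$ and $C\sum_t|v_t|^2$. Hence, for a constant $c_0>0$,
$$J_T^*-J_T\le-2\langle w,y\rangle-c_0\|y\|^2+C|x_T^*|^2\le C\sum_{t=2}^T|w_t|^2.\tag{2}$$
Conversely, suppose $g$ takes values in the range of $B$ and $\sup|g|\le p$. The policy $\pi=\pi_*+B^\dagger g$ has closed loop $\Gamma+g$, and
$$J_T^*-J_T^\pi\ge-2\langle w,y\rangle-CTp^2-C|x_T^*|^2.\tag{3}$$

For a causal learner with finite expected cost, $y$ is predictable and $\mathbf E\langle w,y\rangle=0$. By (2), every learner has
$$\mathbf E\operatorname{Regret}_T(L)\ge\Delta_T(L)-C .$$
Thus the minimax regret with known dynamics is $\Delta_T(L)+O(1)$. With unknown dynamics, any algorithm with $\widetilde O(\sqrt T)$ expected regret against $\pi_*$ comes within $\widetilde O(\sqrt T)$ of it. Our upper bounds also hold with probability $1-CT^{-2}$. For example, when $n\le2$, the $T^{2/3+\xi}$ guarantee of MFLQ extends to $\Pi_L$ for $L\le1+T^{-1/9}$.

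The following heuristic explains the exponent. A map within $\epsilon$ of $\Gamma$ that stretches by $1+\eta$ must fold at spacing about $\epsilon$. Two trajectories at distance $\delta$ straddle a fold with probability $\delta/\epsilon$, so stretching and folding balance at $\delta\approx\eta\epsilon$. Hindsight offers one choice of size $\delta$ every $1/\eta$ steps, which is worth $\delta\sqrt\eta$ per step. The net gain is $\epsilon\eta^{3/2}-\epsilon^2$, whose maximum is of order $\eta^3$.

## 4 Trajectory approximation

Throughout this section, $1\le L\le2$.

### 4.1 Two trajectories

An *$F$-orbit* is a sequence satisfying
$$z_{t+1}=F(x_t^*+z_t)-\Gamma x_t^* .$$
Equivalently, $x_t^*+z_t$ follows the noisy closed loop $F$. Given $r\ge1$, call $F$ *$\epsilon$-admissible* if it is $C^1$, is $L$-Lipschitz, and satisfies $\int_{Q_1}|F(x)-\Gamma x|\,dx\le r\epsilon$.

**Lemma 4.1 (Synchronization).** For every $r\ge1$ there are $\kappa,\epsilon_1\in(0,1)$ and $K\ge2$ with the following property. Let $0<\delta\le\epsilon\le\epsilon_1$ and $s=\lceil K\epsilon/\delta\rceil$. Suppose that $s\eta\le1$ and that $F$ is $\epsilon$-admissible.

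Let $t_0\ge2$, condition on $\mathcal F_{t_0-1}$, and assume $|x^*_{t_0-1}|\le r$. Start two $F$-orbits $z,z'$ at time $t_0$ from given points at distance $\delta$. Then, with probability at least $\kappa$,
$$\max_{t_0\le t<t_0+s}|z_t|>r\qquad\text{or}\qquad|z'_{t_0+s}-z_{t_0+s}|\le(1-\kappa)L^s\delta .$$

The proof is in Appendix A. If the orbits lose no distance, then $\nabla F/L$ is nearly an isometry between two fixed subspaces. The associated minor is close to $\pm1$ and rarely changes sign. But its average over scales much larger than $\epsilon$ is close to the same minor of $\Gamma/L$, whose absolute value is at most $\rho<1$.

### 4.2 All trajectories

Let $\epsilon_0=T^{-3/(7n+2)}$. For $T^{-1/n}\le\delta\le\epsilon/4$, define the block length
$$s=s(\epsilon,\delta)=\Big\lfloor\min\Big\{\frac1\eta,\ (T\delta^n)^{1/(n+1)},\ \frac{\epsilon\log^2T}{\delta}\Big\}\Big\rfloor\ge1,\tag{4}$$
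where $1/0=\infty$.

**Lemma 4.2.** There is $\epsilon_1>0$ such that, for $T\ge C$, the following holds with probability at least $1-CT^{-2}$ for every $\pi\in\Pi_L$ with $J_T^\pi\le J_T^*$. Let $y=x^\pi-x^*$, and let $\epsilon$ be the least power of two that is at least $\max\{\epsilon_0,\|y\|/\sqrt T\}$. Then
$$|\langle w,y\rangle|\le C\sum_\delta\delta\sqrt{T\ell_\delta}+CT^{1-1/n}+\frac{c_0}{16}T\epsilon^2,\qquad \ell_\delta=\Big(\frac{s\log T}{\delta}\Big)^n+\frac Tsq_\delta .$$
The sum is over powers of two in $[T^{-1/n},\epsilon/4]$. Here $q_\delta=e^{-cs\delta/\epsilon}$ if $\epsilon\le\epsilon_1$, and $q_\delta=1$ otherwise.

The proof is in Appendix B. The quantity $\ell_\delta$ is the main part of the length of a code that reproduces $y$ to accuracy $4\delta$. Its first term describes the policy. Its second term pays for corrections, which Lemma 4.1 makes rare.

## 5 Analysis of the hindsight advantage

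### 5.1 Proof of Theorem 3.1

By (2), $\Delta_T(L)\le CT$. We may therefore assume that $\eta$ is below a small constant and $T$ is above a large one. By (2) and Cauchy–Schwarz, the failure event of Lemma 4.2 contributes $O(1)$ to $\Delta_T(L)$.

Outside that event, consider a policy with $J_T^\pi\le J_T^*$. We have $\|y\|^2\ge T\epsilon^2/4-T\epsilon_0^2$ and $T^{1-1/n}\le T\epsilon_0^2$. Thus
$$J_T^*-J_T^\pi\le C\sum_\delta\delta\sqrt{T\ell_\delta}-\frac{c_0}8T\epsilon^2+CT\epsilon_0^2+C|x_T^*|^2.\tag{5}$$

For the first term of $\ell_\delta$, definition (4) gives
$$\delta\sqrt{T(s/\delta)^n}\le\sqrt T(\log T)^n\min\big\{\delta(T/\delta)^{n/(2n+2)},\ \epsilon^{n/2}\delta^{1-n}\big\}.$$
The first entry of the minimum increases with $\delta$, and the second is nonincreasing. They meet at $\delta^{2n+1}=\epsilon^{n+1}/T$. This term therefore contributes
$$\widetilde O\big(T\epsilon_0^{2-a}\epsilon^a\big)\le\widetilde O(T\epsilon_0)\,\epsilon,\qquad a=\frac{n+2}{4n+2}\le1 .$$

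For the second term, suppose first that $\epsilon\le\epsilon_1$.

- If the minimum in (4) is its second entry, then $T/s\le C(s/\delta)^n$, which is already accounted for.
- If it is the third entry, then $Tq_\delta/s\le C$, which is also absorbed by the first term.
- The remaining scales contribute at most $C\sum_\delta\delta T\sqrt\eta\,e^{-c\delta/(\eta\epsilon)}\le CT\eta^{3/2}\epsilon$.

Maximizing (5) over $\epsilon$ now gives
$$J_T^*-J_T^\pi\le CT\eta^3+\widetilde O(T\epsilon_0^2)+C|x_T^*|^2 .$$

If $\epsilon>\epsilon_1$, the same three cases bound the sum in (5) by
$$CT\epsilon\big(\sqrt\eta+1/\log T\big)+\widetilde O(T\epsilon_0)\,\epsilon .$$
For small $\eta$ and large $T$, the negative term of (5) absorbs this, so the same conclusion holds. Taking expectations finishes the proof. ∎

### 5.2 Proof of Theorem 3.2

**The policies.** Take a singular value decomposition $\Gamma=U\operatorname{diag}(\gamma_i)V^\top$ and a period $p\le1$. Let $f_i$ be the continuous function with $f_i(0)=0$ whose slope is $L$ on the first fraction $(1+\gamma_i/L)/2$ of each interval $[jp,(j+1)p]$, and $-L$ on the rest. Its mean slope is $\gamma_i$. Define
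$$F(x)=U\big(f_i((V^\top x)_i)\big)_{i\le n}.$$

This map is $L$-Lipschitz and satisfies $|F(x)-\Gamma x|\le Cp$. Its *creases*, where it is not differentiable, form $n$ families of parallel hyperplanes with spacing at least $(1-\rho)p/2$. On each cell between creases, $F$ is affine and multiplies all lengths by $L$.

Let $\delta=\kappa\eta p$ for a small constant $\kappa$, and let $e=V\mathbf 1/\sqrt n$. Our family consists of the closed loops
$$F_\theta(x)=F(x+\theta e)-\theta e,\qquad\theta\in\Theta_2=[0,\delta/L].$$
By full actuation, each is realized by a policy of the form used in (3), within $Cp$ of $\pi_*$. Its deviation from $x^*$ is $y_t^\theta=z_t(\theta)-\theta e$, where $z(\theta)$ is the $F$-orbit with $z_1=\theta e$. Put
$$S_t(\theta)=-\sum_{k=2}^tw_k^\top Hz_k(\theta).$$

**Choosing the parameter.** We construct nested predictable intervals $\Theta_t$ on which $z_2,\dots,z_t$ are affine. The segment $z_t(\Theta_t)$ will have length $h_t\le\delta$ and unit direction $e_t$. The segment $z_1(\Theta_2)$ lies in one cell, so $h_2=\delta$.

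The function $S_t$ is affine on $\Theta_t$. Its slope per unit length of $z_t(\Theta_t)$ satisfies
$$Z_t=Z_{t-1}/L-w_t^\top He_t,\qquad Z_1=0 .$$
Let $\mathcal C_t$ be the event that $x_t^*+z_t(\Theta_t)$ meets a crease. For small $\kappa$, the creases cut this segment into at most $n+1$ pieces. Keep the longest piece. If it is longer than $\delta/L$, trim it to that length, keeping the end where $S_t$ is larger. The remaining parameters form $\Theta_{t+1}$.

**Creases are rare.** The segment is a predictable segment translated by $w_t$. It meets a given family of creases only if a coordinate of $V^\top w_t$ falls in a $p$-periodic set of measure at most $2\delta$ per period. Hence
$$\mathbf P(\mathcal C_t\mid\mathcal F_{t-1})\le C\delta/p=C\kappa\eta.\tag{6}$$
If $h_{t+1}<\delta$, no trimming took place. Therefore
$$\log(h_{t+1}/h_t)\ge\mathbf 1\{h_{t+1}<\delta\}\log L-\mathbf 1_{\mathcal C_t}\log(n+1).$$
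The left sides have a nonpositive sum, so (6) gives
$$\sum_{t=2}^T\mathbf P(h_t<\delta)\le C\kappa T.\tag{7}$$

**The gain.** Let $\theta_t$ be the midpoint of $\Theta_t$. Outside $\mathcal C_t$, moving from $\theta_t$ to $\theta_{t+1}$ does not decrease $S_t$. If also $h_t=\delta$, it gains $\frac12\delta(1-1/L)|Z_t|$. On $\mathcal C_t$, it loses at most $\frac12\delta|Z_t|$. Thus
$$S_t(\theta_{t+1})-S_{t-1}(\theta_t)\ge-w_t^\top Hz_t(\theta_t)+\delta|Z_t|\Big(\frac\eta4\mathbf 1\{h_t=\delta\}-\mathbf 1_{\mathcal C_t}\Big).\tag{8}$$
The first term on the right has mean zero.

The variables $w_t^\top He_t$ are conditionally centered Gaussian, with variances in $[c,C]$. With $\sigma_t^2=\sum_{k=2}^tL^{-2(t-k)}$, this gives $\mathbf EZ_t^2\asymp\sigma_t^2$ and $\mathbf EZ_t^4\le C\sigma_t^4$. By Hölder's inequality, $\mathbf E|Z_t|\ge c\sigma_t$. Also $\sigma_t^2\le C/\eta$ for all $t$, and $\sigma_t^2\ge c/\eta$ for $t\ge1+1/\eta$.

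By (6), (7) and Cauchy–Schwarz,
$$\sum_t\mathbf E|Z_t|\mathbf 1\{h_t<\delta\}\le CT\sqrt{\kappa/\eta},$$
$$\mathbf E|Z_t|\mathbf 1_{\mathcal C_t}\le C\kappa\eta\,\mathbf E|Z_{t-1}|+C\sqrt{\kappa\eta}\le C\sqrt{\kappa\eta}.$$
Summing (8), we obtain for $T\ge4/\eta$
$$\mathbf ES_T(\theta_{T+1})\ge(c-C\sqrt\kappa)\,\delta\sqrt\eta\,T .$$

Fix $\kappa$ small. Replacing $z(\theta)$ by $y^\theta$ costs at most $\delta\,\mathbf E|\sum_tw_t^\top He|\le C\delta\sqrt T$. For $T\ge C/\eta$, inequality (3) therefore gives
$$\mathbf E\sup_\theta\,(J_T^*-J_T^{\pi_\theta})\ge cp\eta^{3/2}T-Cp^2T-C .$$
Choose $p$ to be a small multiple of $\eta^{3/2}$. For $T<C/\eta$ we have $\eta^3T\le C$, and (3) with $\theta=0$ suffices.

**General $B$.** Take a unit vector $b$ in the range of $B$, set $\delta=\kappa p$, and use the 5-Lipschitz maps
$$F_\theta(x)=\Gamma x+\big(\theta+4\operatorname{dist}(b^\top x,p\mathbb Z)\big)b,\qquad\theta\in[0,\delta].$$
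Away from creases, $u_t=\partial_\theta y_t^\theta$ satisfies $u_2=b$ and
$$u_{t+1}=\Gamma u_t+(1\pm4b^\top u_t)b .$$
Suppose $|u_t|\ge1$ and $|b^\top u_t|\ge\frac78|u_t|$. The second summand then has norm at least $\frac52|u_t|$. Both conditions persist, and $L_t=|u_{t+1}|/|u_t|$ lies in $[3/2,6]$.

Repeat the construction with $z(\theta)=y^\theta$, trimming the retained piece to length at most $\delta/L_t$. Now $Z_t=Z_{t-1}/L_{t-1}-w_t^\top He_t$, so $\mathbf EZ_t^2\le C$ and $\mathbf E|Z_t|\ge c$. Inequalities (6)–(8) hold with $\eta=1/2$. The gain is at least $cpT-Cp^2T-C$, and a small constant $p$ completes the proof. ∎

## 6 Discussion

The two benchmarks for stochastic LQ control agree to first order on nonexpansive policies. In fully actuated systems they separate as soon as expansion is allowed, and the gap per step is of order $(L-1)^3$. Mixing controls the cost of each policy in our lower bound, but it does not control their minimum. Some restriction on the sensitivity of trajectories is therefore needed even with known dynamics, a fixed cost and Gaussian noise.

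Two quantities remain undetermined. At $L=1$ and $n\ge2$, our lower and upper exponents are $1-1/n$ and $1-6/(7n+2)$. For underactuated systems, we have only placed the threshold for linear regret in $[1,5]$.

## A Proof of Lemma 4.1

Constants in this appendix may depend on $r$. They do not depend on $\kappa$, on an auxiliary number $\Lambda\ge1$, on $K$, or on $\epsilon_1$. We choose these four in that order, with $\kappa,\epsilon_1$ small and $\Lambda,K$ large. Shift time so that $t_0=1$, and suppose the conclusion fails.

Put $g=F-\Gamma$ and $D=\nabla F/L$, so that $\|D\|\le1$. Admissibility and the Lipschitz bound give $|F|\le C$ on any fixed cube. Let $x_t=x_t^*+z_t$, and let $\delta_t=L^{t-1}\delta$, which lies in $[\delta,3\delta]$ for $t\le s+1$.

Draw $\theta$ uniformly from $[0,1]$, independently of the noise. Let $\tilde x_t$ be the closed-loop trajectory started from $x_1+\theta(z_1'-z_1)$, so that $|\tilde x_t-x_t|\le3\delta$. Define
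$$u_t=(z_t'-z_t)/\delta_t,\qquad v_t=\partial_\theta\tilde x_t/\delta_t .$$
Then $v_{t+1}=D(\tilde x_t)v_t$, and $u_t$ is the average of $v_t$ over $\theta$. Both norms are nonincreasing from 1. Failure of the conclusion gives $\mathbf E|u_{s+1}|^2\ge1-3\kappa$. Hence, for $t\le s+1$,
$$\mathbf E|v_t-u_t|^2\le3\kappa,\qquad\mathbf E(1-|v_t|^2)\le\mathbf E(1-|u_t|^2)\le3\kappa.\tag{9}$$

Failure also gives $\mathbf P(|z_t|\le r)\ge1-\kappa$ for $t\le s$. Since $\mathbf E|x_{t-1}^*|^2\le C$, we have $|\tilde x_t-w_t|\le C$ with probability at least $1/2$. Therefore the density of $\tilde x_t$ lies in $[c,C]$ on $Q_1$, and the density of $(\tilde x_t,\tilde x_{t+1})$ is at least $c$ on $Q_1\times Q_1$.

### A.1 An almost invariant covariance

Let $S_t(x)=\mathbf E[v_tv_t^\top\mid\tilde x_t=x]$ and $P_t=DS_tD^\top$. Since $w_{t+1}$ is independent of $(\tilde x_t,v_t)$,
$$S_{t+1}(\tilde x_{t+1})=\mathbf E[P_t(\tilde x_t)\mid\tilde x_{t+1}].$$
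Consequently,
$$\alpha_t:=\mathbf E\|P_t(\tilde x_t)-S_{t+1}(\tilde x_{t+1})\|_F^2\le\mathbf E\|S_t(\tilde x_t)\|_F^2-\mathbf E\|S_{t+1}(\tilde x_{t+1})\|_F^2 .$$
Put $\beta_t=\mathbf E(|u_t|^2-|u_{t+1}|^2)$. Each of the two sequences sums to at most 1. Fix a time $2\le t\le s$ with $\alpha_{t-1}+\alpha_t+\beta_t\le6/s$.

Let $\mathbf E'$ denote expectation given $\tilde x_{t-1}\in Q_1$, an event of probability at least $c$. Put $\Sigma=\mathbf E'v_tv_t^\top=\mathbf E'P_{t-1}(\tilde x_{t-1})$, and let $\Sigma'$ be the Lebesgue average of $S_{t+1}$ over $Q_1$. The density bounds and Jensen's inequality give
$$\int_{Q_1}\|S_t-\Sigma\|_F^2\le C\alpha_{t-1},\qquad\int_{Q_1}\|P_t-\Sigma'\|_F^2\le C\alpha_t .$$
Thus $\int_{Q_1}\|D\Sigma D^\top-\Sigma'\|_F^2\le C/s$.

Let $U=\mathbf E'u_tu_t^\top$. By (9), $\|U-\Sigma\|\le C\sqrt\kappa$, and the traces of $U$ and $\Sigma'$ lie in $[1-C\kappa,1]$. By Markov's inequality, there is a set $\mathcal Z$ of measure at most $C/(\kappa s)$ such that
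$$\|D(x)UD(x)^\top-\Sigma'\|\le C\sqrt\kappa\qquad\text{for }x\in Q_1\setminus\mathcal Z.\tag{10}$$
Since $s\ge K$, the set $Q_1\setminus\mathcal Z$ is nonempty for large $K$.

### A.2 A minor close to $\pm1$

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $U$, with orthonormal eigenvectors $b_i$, and put $\lambda_{n+1}=0$. Choose $k$ with $\lambda_k-\lambda_{k+1}\ge1/(2n^2)$. Let $X=(b_1,\dots,b_k)$, and let the columns of $Y$ be $k$ leading orthonormal eigenvectors of $\Sigma'$.

The $i$th eigenvalue of $DUD^\top$ is at most $\lambda_i$. By (10), the $i$th eigenvalue of $\Sigma'$ is at most $\lambda_i+C\sqrt\kappa$. Comparing traces gives
$$\operatorname{tr}(Y^\top\Sigma'Y)\ge\sum_{i\le k}\lambda_i-C\sqrt\kappa .$$

For $x\in Q_1\setminus\mathcal Z$, the numbers $a_i=|Y^\top D(x)b_i|^2$ therefore satisfy
$$a_i\le1,\qquad\sum_ia_i\le k,\qquad\sum_i\lambda_ia_i\ge\sum_{i\le k}\lambda_i-C\sqrt\kappa .$$
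These imply $(\lambda_k-\lambda_{k+1})\sum_{i\le k}(1-a_i)\le C\sqrt\kappa$. All singular values of $Y^\top D(x)X$ thus lie in $[1-C\sqrt\kappa,1]$. With $\chi=\det(Y^\top DX)$, we obtain
$$|\chi|\ge1-C\sqrt\kappa\ge\tfrac12\qquad\text{on }Q_1\setminus\mathcal Z.\tag{11}$$

### A.3 The minor rarely changes sign

Put $e=\delta_tu_t$. Since $u_{t+1}=\int_0^1D(x_t+ae)u_t\,da$,
$$|u_t|^2-|u_{t+1}|^2\ge\frac12\int_0^1\!\!\int_0^1\big|(D(x_t+ae)-D(x_t+a'e))u_t\big|^2\,da\,da' .$$
When $\tilde x_{t-1}\in Q_1$, the density of $x_t$ given $(\theta,\mathcal F_{t-1})$ is at least $c$ on $Q_3$. Hence
$$\mathbf E'\int_0^1\!\!\int_0^1\!\!\int_{Q_3}\big|(\nabla g(x+ae)-\nabla g(x+a'e))u_t\big|^2\,dx\,da\,da'\le C\beta_t\le C/s .$$

Let $f=\psi g$, where $\psi$ is a fixed smooth cutoff equal to 1 near $Q_1$ and supported in $Q_2$. Replacing $g$ by $f$ and $Q_3$ by $\mathbb R^n$ changes the bound to $C(1/s+\delta^2)$. This is at most $C/s$ once $2K\epsilon_1^2\le1$.

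We now apply Plancherel's theorem, together with
$$\int_0^1\!\!\int_0^1|e^{ia\tau}-e^{ia'\tau}|^2\,da\,da'\asymp\min\{1,\tau^2\}.$$
The function $\omega(a)=\delta^2a^2/(1+\delta^2a)$ is comparable to $a\min\{1,\delta^2a\}$ on $[0,\infty)$, so
$$\int|\hat f(\xi)|^2\,\mathbf E'\omega\big((\xi^\top u_t)^2\big)\,d\xi\le C/s .$$
Moreover, $\omega$ is convex and increasing, and $\mathbf E'(\xi^\top u_t)^2=\xi^\top U\xi\ge c|X^\top\xi|^2$. Jensen's inequality gives
$$\int|\hat f(\xi)|^2\,|X^\top\xi|^2\min\{1,\delta^2|X^\top\xi|^2\}\,d\xi\le C/s .$$

Applying Plancherel again, for every $h\in\mathbb R^k$ with $|h|\le\delta$,
$$\int_{Q_{3/4}}|\chi(x+Xh)-\chi(x)|^2dx\le C\int\|(\nabla f(x+Xh)-\nabla f(x))X\|_F^2\,dx\le C/s .$$
By (11), the signs of $\chi(x+Xh)$ and $\chi(x)$ differ on a subset of $Q_{3/4}$ of measure at most $C/(\kappa s)$.

Assume $\Lambda\epsilon_1\le1/4$. A shift with $|h|\le\Lambda\epsilon$ consists of at most $2\Lambda\epsilon/\delta$ shifts of length at most $\delta$. It therefore changes the sign on a subset of $Q_{1/2}$ of measure at most $C\Lambda/(\kappa K)$. Since $Q_{1/2}$ has volume 1,
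$$\int_{Q_{1/2}}\operatorname{sign}(\chi(x))\,\chi(x+Xh)\,dx\ge1-C\sqrt\kappa-\frac{C\Lambda}{\kappa K}\qquad\text{for }|h|\le\Lambda\epsilon.\tag{12}$$

### A.4 The average of the minor

Let $\varphi$ be a smooth probability density on $\mathbb R^k$, supported in $\{|h|\le\Lambda\epsilon\}$, with $\int|\nabla\varphi|\le C/(\Lambda\epsilon)$. For 1-Lipschitz $C^1$ maps $f_0,f_1:\mathbb R^k\to\mathbb R^k$,
$$\Big|\int\varphi\,(\det\nabla f_1-\det\nabla f_0)\Big|\le C\int|\nabla\varphi|\,|f_1-f_0| .$$
For smooth maps, this follows by differentiating along $(1-a)f_0+af_1$ and integrating by parts, since the cofactor matrix of a gradient is divergence-free. The $C^1$ case follows by mollification.

Take $f_1(h)=Y^\top F(x+Xh)/L$ and $f_0(h)=Y^\top\Gamma(x+Xh)/L$. Since $|\det\nabla f_0|\le\rho$, integration over $x\in Q_{1/2}$ gives
$$\int_{Q_{1/2}}\Big|\int\varphi(h)\chi(x+Xh)\,dh\Big|\,dx\le\rho+\frac C{\Lambda\epsilon}\int_{Q_1}|g|\le\rho+\frac C\Lambda .$$
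Averaging (12) against $\varphi$, we conclude that
$$1-\rho\le C\sqrt\kappa+\frac C\Lambda+\frac{C\Lambda}{\kappa K}.$$
This is false when $\kappa$ is small, then $\Lambda$ is large, and then $K$ is large. ∎

## B Proof of Lemma 4.2

We fix a large constant $r$ at the end of the proof. Constants that depend on it carry a subscript, and $\kappa,K,\epsilon_1$ are those of Lemma 4.1. Put $R=\log T$.

When $\sum_t|w_t|^2\le CT$, inequality (2) shows that $J_T^\pi\le J_T^*$ forces $\epsilon\le\bar\epsilon$ for a constant $\bar\epsilon$. We therefore consider only $O(\log^2T)$ pairs $(\epsilon,\delta)$. For each pair, divide the times $2,\dots,T$ into blocks of length $s$, the last possibly incomplete. Note that $L^s<3$.

### B.1 Blocks

Put $s_0=\lceil12K\epsilon/\delta\rceil$ and $k=\lfloor s/s_0\rfloor$. Consider a complete block starting at $t_0$, a map $F$, and a predictable point $z_{t_0}$. Call the $F$-orbit of this point the central orbit. We say that the block:

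- *shrinks* if every $F$-orbit starting within $\delta$ of $z_{t_0}$ is within $\delta/2$ of the central orbit at time $t_0+s$;
- *escapes* if the central orbit has norm greater than $r$ at some time in the block;
- is *noisy* if $|x^*_{t_0+js_0-1}|>r$ for more than half of the indices $0\le j<k$;
- *fails* if none of these occurs.

If $\epsilon\le\epsilon_1$ and $F$ is $\epsilon$-admissible, then
$$\mathbf P(\text{the block fails}\mid\mathcal F_{t_0-1})\le C_re^{-c_rk}.\tag{13}$$

To see this, take a $\delta/12$-net of the starting ball with at most $25^n$ points. For each net point, let $\zeta_t$ be the distance of its orbit from the central orbit, divided by $L^{t-t_0}$. This quantity is nonincreasing. If all these normalized distances end at most $\delta/12$, the block shrinks.

While $\zeta_t>\delta/12$, the actual distance lies in $[\delta/12,3\delta]\subset(0,\epsilon]$. Lemma 4.1 then applies at each time $t_0+js_0$ with $|x^*_{t_0+js_0-1}|\le r$. With conditional probability at least $\kappa$, such a trial produces an escape or multiplies $\zeta$ by at most $1-\kappa$ within $s_0$ steps.

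In a failing block, some net point has at least $k/2$ trials and at most $3/\kappa$ successes. For a given point, this has probability at most $2^{3/\kappa}(1-\kappa/2)^{k/2}$. A union bound proves (13).

Next, the Gaussian vector $(x_t^*)_{t\le T}$ has covariance norm at most $\|W\|/(1-\rho)^2$. Thus $\mathbf E\exp(c\sum_{t\in I}|x_t^*|^2)\le e^{|I|}$ for every set of times $I$. For large $r$, any $j$ given blocks are all noisy with probability at most $e^{-jk}$. Summing over sets of blocks, the number of noisy blocks satisfies
$$\mathbf E\,2^{n_{\rm noisy}}\le(1+e^{-k})^{T/s}.\tag{14}$$

### B.2 Codes

We use the entropy bound of Kolmogorov and Tikhomirov (1959). For $\sigma\le R$, real 2-Lipschitz functions on $Q_R$ that are bounded by $T$ at the origin have a uniform $\sigma$-net of logarithmic size at most $C((R/\sigma)^n+\log(T/\sigma))$.

Apply this coordinatewise, choose representatives in the class, and mollify them. We obtain a set $\mathcal M$ of $C^1$, $L$-Lipschitz maps with
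$$\log|\mathcal M|\le C(s\log T/\delta)^n .$$
Every $L$-Lipschitz $F$ with $|F(0)|\le T$ is within $\delta/(6s)$ of some member of $\mathcal M$ on $Q_R$.

A *code* consists of:

- a pair $(\epsilon,\delta)$ and a map $\widehat F\in\mathcal M$;
- a list of $j$ *resets*, including one at time 2, each specifying a time and a point of a fixed $1/T$-net of the ball of radius $T$;
- a string of $m$ *corrections* from a fixed $\delta$-net of the ball of radius $4\delta$, with at most $9^n$ points.

The code defines a predictable process $z$. At a reset time, $z_t$ is the specified point. At other times,
$$z_t=\widehat F(x_{t-1}^*+z_{t-1})-\Gamma x_{t-1}^*,$$
with one exception: if $t$ starts a block and the preceding block did not shrink, the next unread correction, if any, is added. The block events are defined using $\widehat F$ and the value of $z$ at the start of the block.

Give the code the length
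$$\ell=\log|\mathcal M|+C(j+1)\log T+\nu m,\qquad\nu=\log(2\cdot9^n).$$
Include also a code of length $C\log T$ for the zero process. For large enough $C$, we have $\sum_{\rm codes}e^{-\ell}\le T^{-3}$.

### B.3 A high-probability event

With probability at least $1-CT^{-2}$, all of the following hold.

1. $\sum_t|w_t|^2\le CT$ and $\max_{t\le T}|x_t^*|\le R/2$.
2. In a fixed partition of $Q_1$ into equal cubes of side between $\epsilon_0$ and $2\epsilon_0$, each cube contains at least $cT\epsilon_0^n$ of the states $x_t^*$.
3. For every pair $(\epsilon,\delta)$, $n_{\rm noisy}\le2Te^{-k}/s+C\log T$.
4. For every code with $\epsilon\le\epsilon_1$ and $\epsilon$-admissible $\widehat F$, the number of failing blocks satisfies $2\nu n_{\rm fail}\le\ell+C_rTe^{-c_rk}/s$.
5. For any two codes, the first having scale $\delta$, if $\sum_{t=2}^T|z_t-z_t'|^2\le144T\delta^2$, then $|\langle w,z-z'\rangle|\le C\delta\sqrt{T(\ell+\ell')}$.

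Item 1 follows from Gaussian tails. It implies $|x_t^*|\le C$ for at least half of the times. From each such time, the next state falls in a given cube with probability at least $c\epsilon_0^n$. Since $T\epsilon_0^n\ge\sqrt T$, the martingale Chernoff bound gives item 2.

Item 3 follows from (14). By (13),
$$\mathbf Ee^{2\nu n_{\rm fail}}\le\exp(C_rTe^{-c_rk}/s),$$
so a given code violates item 4 with probability at most $e^{-\ell}$.

Finally, for predictable $u$, the exponential supermartingale gives
$$\mathbf P\Big(|\langle w,u\rangle|>a,\ \sum_t|u_t|^2\le b\Big)\le2e^{-ca^2/b}.$$
A union bound over pairs of codes proves item 5.

### B.4 Encoding a policy

Work on this event, and fix $\pi$, $y$ and $\epsilon$ as in the lemma. Since $F_\pi(0)=y_2$ has norm at most $T$, for each $\delta$ there is an approximating map $\widehat F\in\mathcal M$.

We first check that $\widehat F$ is admissible. The map $g=F_\pi-\Gamma$ is 3-Lipschitz and satisfies $g(x_t^\pi)=y_{t+1}-\Gamma y_t$. Hence $|g(x_t^*)|\le|y_{t+1}|+4|y_t|$. By item 2,
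$$\int_{Q_1}|g|\le C\epsilon_0+\frac CT\sum_{t\le T}|g(x_t^*)|\le C\epsilon .$$
So $\widehat F$ is $\epsilon$-admissible for large $r$.

Call a time $t$ *far* if $|x_t^\pi|>R$. By item 1, there are at most $4T\epsilon^2/R^2$ far times. Reset $z$ to within $\delta$ of $y$ at time 2, immediately after each far time, and at the start of the block following each far time. The resets contribute at most $C\log T+CT\epsilon^2/\log T$ to the length.

We maintain $|y_t-z_t|\le\delta$ at block starts. At a time that is not far, and before any correction,
$$|y_{t+1}-z_{t+1}|\le L|y_t-z_t|+\delta/(6s).$$
The error therefore never exceeds $4\delta$.

Consider a block with no far time. At its end, $y$ is within $\delta/2$ of the $\widehat F$-orbit started from $y_{t_0}$. If the block shrinks, the error is again at most $\delta$. Otherwise, one correction restores this bound.

If such a block escapes, then $|y_t|\ge r-4\delta\ge r/2$ at one of its times, provided $r\ge2\bar\epsilon$. The number of corrections thus satisfies
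$$m\le n_{\rm fail}+n_{\rm noisy}+4T\epsilon^2/r^2 .$$
For $\epsilon\le\epsilon_1$, insert items 3 and 4 into the definition of $\ell$ and move the term $\ell/2$ to the left. Note that $k\ge c_rs\delta/\epsilon-1$. For $\epsilon>\epsilon_1$, use $m\le T/s$ instead. In both cases, for $T\ge C_r$,
$$\ell\le C_r\ell_\delta+9\nu T\epsilon^2/r^2,\tag{15}$$
where the constant in the exponent of $q_\delta$ is $c_r$.

### B.5 Chaining

Let $z^\delta$ be the process just constructed, so that $|y_t-z_t^\delta|\le4\delta$. Processes at adjacent scales differ by at most $12\delta$ at each time. At the coarsest scale $\delta=\epsilon/4$, we have $\sum_t|z_t^\delta|^2\le64T\delta^2$. Item 5 therefore applies to every link in the chain from the zero process to the finest approximation.

At the finest scale, item 1 gives $|\langle w,y-z^\delta\rangle|\le CT^{1-1/n}$. Summing the links and using (15),
$$|\langle w,y\rangle|\le C_r\sum_\delta\delta\sqrt{T\ell_\delta}+\frac CrT\epsilon^2+CT^{1-1/n}.$$
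The constant in the middle term does not depend on $r$. Fix $r$ large enough that $C/r\le c_0/16$ and all earlier requirements hold. ∎

## C Proof of Proposition 3.3

### C.1 Upper bound

Use the codes of Appendix B with a single block, no corrections, net accuracy $(1-L)\delta$, and $\epsilon_0=8T^{-1/n}$. Contraction keeps the error at most $\delta$ between resets. Only items 1 and 5 are needed, and the length is at most
$$C(\log T/\delta)^n+CT\epsilon^2/\log T .$$

In the chaining sum, the second term contributes $o(1)T\epsilon^2$, which the penalty in (2) absorbs. The first contributes $\widetilde O(\sqrt{T\epsilon})$ for $n=1$ and $\widetilde O(T^{1-1/n})$ for $n\ge2$. Subtracting $cT\epsilon^2$ and maximizing over $\epsilon$ gives $\widetilde O(T^\alpha)$. The failure event is handled as in Section 5.1.

### C.2 Lower bound

Take $h=T^{-1/3}$ if $n=1$, and $h=T^{-1/n}$ otherwise. Choose $m\asymp h^{-n}$ points $q_j\in Q_1$ that are $2h$-separated, and put $\phi_j(x)=(1-|x-q_j|/h)_+$. For a unit vector $b$ in the range of $B$ and signs $\sigma\in\{\pm1\}^m$, let
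$$g_\sigma=\kappa hb\sum_j\sigma_j\phi_j .$$
This map is $\kappa$-Lipschitz, so it defines a policy in $\Pi_L$ when $\kappa\le L-\rho$.

Let $u_1^j=0$ and $u_{t+1}^j=\Gamma u_t^j+b\phi_j(x_t^*)$, and put $\bar y^\sigma=\kappa h\sum_j\sigma_ju^j$. The true deviation satisfies $|y_t^\sigma|\le C\kappa h$, and hence $|y_t^\sigma-\bar y_t^\sigma|\le C\kappa^2h$. The maximal inequality for $2^m$ sub-Gaussian variables gives
$$\mathbf E\max_\sigma|\langle w,y^\sigma-\bar y^\sigma\rangle|\le C\kappa^2h\sqrt{Tm}.$$

Since $\rho<1$, the sum $\sum_{t\le T}|u_t^j|^2$ is comparable to $V_j=\sum_{t<T}\phi_j(x_t^*)^2$. For $t\ge2$, the marginal density of $x_t^*$ is at least $c$ on $Q_2$, and its conditional density given the past is at most $C$. As $Th^n\ge1$, it follows that $\mathbf EV_j\ge cTh^n$ and $\mathbf EV_j^2\le C(Th^n)^2$.

Thus $\mathbf E\langle w,u^j\rangle^2\ge cTh^n$. Writing $\langle w,u^j\rangle$ as a Brownian integral, the Burkholder–Davis–Gundy inequality gives $\mathbf E\langle w,u^j\rangle^4\le C\mathbf EV_j^2$. By Hölder's inequality, $\mathbf E|\langle w,u^j\rangle|\ge c\sqrt{Th^n}$.

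Choose $\sigma_j=-\operatorname{sign}\langle w,u^j\rangle$ in hindsight. Then (3) yields
$$\Delta_T(L)\ge(c\kappa-C\kappa^2)h\sqrt{Tm}-C\kappa^2Th^2-C .$$
Here $h\sqrt{Tm}\asymp T^\alpha$ and $Th^2\le T^\alpha$. A small constant $\kappa$ completes the proof. ∎
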